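# Optimal Error Rates for Differentially Private Rank Aggregation with Positional Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that collects rankings may have to publish a private summary before it knows which rule will be used to aggregate them. This paper determines, up to absolute constants, the smallest probability of a wrong aggregated ranking that one differentially private summary can guarantee for every positional rule, when the profile is uniformly distributed and the electorate is large. An algorithm is given that replaces the factor $M!$ in the earlier bound for $M$ candidates by $\sqrt{M!}$ times a polynomial, and that also applies under pure privacy. A matching lower bound is proved for arbitrary algorithms. The optimal error rate is also found for each rule that is announced in advance.

## I. Introduction

The same rankings are often aggregated in several ways. One analyst counts first places, another counts appearances in the top ten, and a third uses Borda count. Since each publication reveals something about the voters, it is attractive to publish a single differentially private summary and leave the choice of rule to its users.

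Shang, Wang, Cuff and Kulkarni [1] proposed adding independent Gaussian noise to the histogram of rankings. For $M$ candidates, $N$ voters and a uniformly distributed profile, their main theorem bounds the probability that the aggregated ranking changes by

$$O\!\left(\frac{M^2\,M!\,\sqrt{\ln N\,\ln(2/\delta)}}{\epsilon N}\right) \tag{1}$$

for every positional rule, under $(\epsilon,\delta)$-differential privacy.

Later work has mostly fixed the objective in advance. Private approximations of the Kemeny ranking are studied in [2]–[4], and noise tailored to Borda count in [5]. In [6], the authors determine the margin needed to publish the winner of a given rule. In [7], the probability of missorting a noisy vector is expanded in the noise level. The leading term is linear, so the removal of $\sqrt{\ln N}$ from (1) is essentially known. To our knowledge, the optimal error rate in the setting of [1] has remained open.

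In this paper, we show that its order is

$$\mathcal E=\frac{M^{5/2}\,\ln M\,\sqrt{L\,R\,M!}}{\epsilon N},\qquad L=\min\Big\{\ln\frac2\delta,\;M\ln M\Big\},\qquad R=\ln\frac{eM\ln M}{L}. \tag{2}$$

Our contributions are the following.

- A single private release is constructed whose error rate is at most $34\,\mathcal E$ for every positional rule and every $N$. The case $\delta=0$ is included.
- Every private release is shown to have error rate at least $c\,\mathcal E$ for some positional rule, provided that $\delta\le c_0\epsilon^2$ and $N\ge C_0M^2M!/\epsilon$. The constants are absolute. Up to the constant $C_0$, this covers every $N$ for which (1) is informative.
- For a rule known in advance, the optimal order is determined and is attained with $\delta=0$. For Borda count it is $M^2\sqrt{M!}/(\epsilon N)$.

Our algorithm is a weighted form of the binary tree mechanism [8], [9]. The lower bound combines measurements on a tree with group privacy, as do the recent tight bounds for a single private counter [10], [11]. The use of groups of size about $\ln(1/\delta)/\epsilon$ comes from [12]. The additional difficulties here are that only rankings are observed, that one ballot affects $M$ counters through a permutation, and that the accuracy needed varies with the position.

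Section II presents the model and the algorithm. Section III proves the general upper and lower bounds. Section IV treats a known rule, and Section V concludes.

## II. Differential Privacy in Rank Aggregation

### A. Definitions and Notation

There are $M\ge3$ candidates. We write $K=M!$ and $n=\binom M2$. A ranking $\pi$ puts candidate $a$ in position $\pi(a)$. A *histogram* is a vector $q\in\mathbb R_{\ge0}^K$ indexed by rankings, and $\mathbf e_\pi$ is the histogram of a single ballot $\pi$. As in [1], we take $q=Nv$, where $v$ is uniformly distributed on the unit simplex. In particular, histograms are real vectors.

Let $X_{a,i}=\sum_{\pi(a)=i}q_\pi$, and let $X_a\in\mathbb R^M$ be the row of candidate $a$. For $s\in\mathbb R^M$, the score difference between $a$ and $b$ is

$$D^s_{ab}(q)=\langle X_a-X_b,s\rangle=\langle d^s_{ab},q\rangle,\qquad d^s_{ab}(\pi)=s_{\pi(a)}-s_{\pi(b)} .$$

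A *positional rule* is a nonconstant vector with $s_1\ge\dots\ge s_M$. Its outcome $g_s(q)$ sorts the candidates by score. Ties have probability zero.

Let $\bar s$ be $s$ minus its mean, let $\|\cdot\|$ be the Euclidean norm, and put

$$\rho(s)=\|\bar s\|\sqrt{\frac{2}{M-1}},\qquad \lambda=\frac N{\sqrt K},\qquad w(s)=\lambda\rho(s).$$

If $s_1=1$ and $s_M=0$, we call the rule *normalized*. In that case $\rho(s)^2\ge1/(M-1)$.

Averaging over the positions of $a$ and $a'$ gives

$$\frac1K\sum_\pi \bar s_{\pi(a)}\,\bar s'_{\pi(a')}=\frac{\langle\bar s,\bar s'\rangle}{M-1}\Big(\mathbf 1_{\{a=a'\}}-\frac1M\Big). \tag{3}$$

With $\mathbf e_a$ denoting the unit vectors of $\mathbb R^M$, it follows that

$$\langle d^s_{ab},d^{s'}_{a'b'}\rangle=\frac{K}{M-1}\langle\bar s,\bar s'\rangle\,\langle \mathbf e_a-\mathbf e_b,\mathbf e_{a'}-\mathbf e_{b'}\rangle . \tag{4}$$

In particular, $\|d^s_{ab}\|^2=K\rho(s)^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

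### B. Differential Privacy

Throughout, $0<\epsilon<1$ and $0\le\delta<1/2$. Thus $L\ge1$ and $R\ge1$.

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal M(q)\in S]\le e^\epsilon\Pr[\mathcal M(q')\in S]+\delta$$
for every event $S$ and all histograms with $q'=q\pm\mathbf e_\pi$.

If $q'$ is reached from $q$ in $k$ such steps, iteration gives the group privacy inequality

$$\Pr[\mathcal M(q)\in S]\le e^{k\epsilon}\big(\Pr[\mathcal M(q')\in S]+\delta/\epsilon\big). \tag{5}$$

**Definition 2.** A *release* is an algorithm whose output $Y$ determines a ranking $\hat g_s(Y)$ for every positional rule, measurably in $(s,Y)$. Its *error rate* is
$$P_e(s)=\Pr[\hat g_s(\mathcal M(q))\ne g_s(q)].$$

*Remark*: Any randomness used in decoding can be included in $Y$. The lower bounds use only Definition 1. Our algorithms satisfy the privacy inequality for all pairs with $\|q-q'\|_1\le1$, so they take no advantage of fractional counts.

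The $\ell_p$-sensitivity $\Delta_p$ of a linear query $f$ is $\max_\pi\|f(\mathbf e_\pi)\|_p$.

**Theorem 1** ([13]). *Add independent centered noise of standard deviation $\tau$ to each coordinate of $f$. Laplace noise gives $(\epsilon,0)$-privacy if $\tau\ge\sqrt2\Delta_1/\epsilon$. Gaussian noise gives $(\epsilon,\delta)$-privacy if $\tau\ge\sqrt{2\ln(2/\delta)}\,\Delta_2/\epsilon$. Privacy parameters add under composition and are preserved by post-processing.*

### C. A Privacy Preserving Algorithm

Let $m_*=\lceil M/2\rceil$ be the middle position. The *depth* of position $i$ is $i$ if $i<m_*$, and $M+1-i$ if $i>m_*$. On each side of $m_*$, the positions with depth in $[2^j,2^{j+1})$ form a *block of order $j$*. Only orders with $2^j\le M/2$ occur.

The *dyadic intervals* of a block are obtained by repeatedly halving $[2^j,2^{j+1})$ and ignoring depths that do not occur. Each position of the block lies in $j+1$ of them. Each initial segment of the block, in order of depth, is a disjoint union of at most $j+1$ of them. We fix one such decomposition for each segment.

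**Algorithm 1.** Let $\tau=34\ln M\,\sqrt{LR}/\epsilon$.

1. For each candidate $a$ and each dyadic interval $I$ of a block of order $j$, compute
$$f_{a,I}=\sqrt{(j+1)2^{-j}}\,\sum_{i\in I}X_{a,i}.$$
2. Add independent centered noise of standard deviation $\tau$ to each $f_{a,I}$. Use Laplace noise if $2^j\le L/\ln M$, and Gaussian noise otherwise.
3. Undo the scaling, and estimate the count of each initial segment from its decomposition. Take successive differences to obtain $\hat X_{a,i}$ for $i\neq m_*$. Choose $\hat X_{a,m_*}$ so that the row $\hat X_a$ sums to zero.
4. Publish $\hat X$. The ranking $\hat g_s$ sorts the candidates by $\langle\hat X_a,s\rangle$.

*Remark*: The algorithm draws $O(M^2)$ noise values. Its output can also be presented as a signed histogram, as in [1]. Indeed, (3) shows that $\hat q_\pi=\frac{M-1}{K}\sum_a\hat X_{a,\pi(a)}$ satisfies $D^s_{ab}(\hat q)=\langle\hat X_a-\hat X_b,s\rangle$.

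**Proposition 1.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* Put $x=L/\ln M$. One ballot changes at most $2\cdot2^j(j+1)$ coordinates of order $j$, each by $\sqrt{(j+1)2^{-j}}$. Since $j+1\le\log_2M$, the coordinates with Laplace noise have

$$\Delta_1\le2\sum_{2^j\le x}2^{j/2}(j+1)^{3/2}\le\frac{2(\log_2M)^{3/2}\sqrt x}{1-2^{-1/2}}\le12\ln M\,\sqrt L,$$

where the sum runs over the orders that occur. These coordinates are therefore $(\epsilon/2,0)$-private.

If Gaussian noise is used at all, then $x<M/2$, so $L=\ln(2/\delta)$. At most $\log_2(M/x)$ orders are involved, and

$$\Delta_2^2\le2(\log_2M)^2\log_2(M/x)\le9R\ln^2M .$$

These coordinates are $(\epsilon/2,\delta)$-private. Composition completes the proof. ∎

**Proposition 2.** *For every positional rule, $\xi=\langle\hat X_a-\hat X_b,s\rangle-D^s_{ab}(q)$ is independent of $q$, and $\mathbb E\,\xi^2\le4M\tau^2\rho(s)^2$.*

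*Proof.* Both $\hat X_a-\hat X_b$ and $X_a-X_b$ sum to zero. We may therefore replace $s$ by $\tilde s=s-s_{m_*}\mathbf 1$, which vanishes at $m_*$. This exhibits $\xi$ as a fixed linear combination of the noise values. A median differs from the mean by at most the standard deviation, so $\|\tilde s\|^2\le2\|\bar s\|^2$.

Consider one candidate and one side of $m_*$. There $\tilde s$ has constant sign, and its absolute values in order of depth satisfy $y_1\ge y_2\ge\cdots$. On the block of order $j$, the vector $y$ is a nonnegative combination of indicators of initial segments, with total weight $y_{2^j}$. Each segment is estimated with variance at most $2^j\tau^2$. By Minkowski's inequality, the block contributes variance at most $2^j\tau^2y_{2^j}^2$.

The blocks are independent, and monotonicity gives $\sum_j2^jy_{2^j}^2\le2\sum_iy_i^2$. Summing over both sides and both candidates,

$$\mathbb E\,\xi^2\le4\tau^2\|\tilde s\|^2\le8\tau^2\|\bar s\|^2=4(M-1)\tau^2\rho(s)^2 .\qquad∎$$

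## III. General Error Bounds

We first estimate how much of the simplex lies near one or several ties. These estimates are used for both the upper and the lower bound.

### A. Geometry of Near Ties

**Lemma 1.** *For nonconstant $s$ and $a\ne b$, the variable $D^s_{ab}$ has an even density bounded by $1/w(s)$, and variance at most $w(s)^2$. Moreover,*
$$\Pr[|D^s_{ab}|\le x]\ge\frac{3x}{8w(s)}\qquad\text{for }0\le x\le2w(s).$$

*Proof.* Exchanging $a$ and $b$ shows that the density is even. It is log-concave, being a marginal of the uniform distribution on a convex set. The covariance matrix of $v$ is $(\mathrm{Id}-\mathbf 1\mathbf 1^{\mathsf T}/K)/(K(K+1))$, so the variance is $w(s)^2K/(K+1)$. An even log-concave density of variance $\sigma^2$ is at most $1/(\sqrt2\sigma)$ [14], which gives the density bound.

The function $x\mapsto\Pr[|D^s_{ab}|\le x]$ is concave and vanishes at $0$. By Chebyshev's inequality it is at least $3/4$ at $2w(s)$. ∎

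**Lemma 2.** *Let $s$ be nonconstant and $x\geq 0$.*

*(a) If $f_1,\dots,f_r\in\mathbb R^K$ are linearly independent with Gram matrix $\Gamma$, and $r<K$, then*
$$\Pr\big[|\langle f_i,q\rangle|\le x_i\text{ for all }i\big]\le\frac{2}{\sqrt{\det\Gamma}}\prod_{i=1}^r\frac{\sqrt8\,Kx_i}{N}.$$

*(b) For a forest with $r$ edges on the set of candidates, the probability that $|D^s_{ab}|\le x$ on every edge is at most $(8x/w(s))^r$.*

*(c) For every event $A$,*
$$\sum_{a<b}\Pr\big[A,\ |D^s_{ab}|\le x\big]\le\Pr[A]+32\big(nx/w(s)\big)^2 .$$

*Proof.* (a) Write $q=N\mathbf z/\Sigma$, where $\mathbf z$ has independent standard exponential coordinates and $\Sigma$ is their sum. Then $\Sigma$ is independent of $q$. Also $\Pr[\Sigma\le K]\ge1/2$, since the median of a gamma distribution is below its mean. The probability in question is thus at most
$$2\Pr\big[|\langle f_i,\mathbf z\rangle|\le Kx_i/N\text{ for all }i\big].$$
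By [15, Theorem 1.1], every $r$-dimensional marginal of a product of densities bounded by $1$ has density at most $2^{r/2}$. Hence $(\langle f_i,\mathbf z\rangle)_i$ has density at most $2^{r/2}/\sqrt{\det\Gamma}$. Multiply by the volume of the box.

(b) The vectors $\mathbf e_a-\mathbf e_b$ along a forest are independent and integral, so their Gram determinant is at least $1$. By (4), $\det\Gamma\ge(K\rho(s)^2/2)^r$. Part (a) gives the bound $2(4x/w(s))^r$, which suffices for $r\ge1$. The case $r=0$ is trivial.

(c) Let $\nu$ be the number of pairs with $|D^s_{ab}|\le x$. Then $\nu\mathbf 1_A\le\mathbf 1_A+\binom\nu2$. Any two distinct edges form a forest, so (b) bounds $\mathbb E\binom\nu2$ as required. ∎

### B. An Upper Bound on the General Error Rate

**Theorem 2.** *For every $N$ and every positional rule $s$, Algorithm 1 satisfies*
$$P_e(s)\le34\,\frac{M^{5/2}\ln M\,\sqrt{LR\,M!}}{\epsilon N}.$$

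*Proof.* Given $\xi$, the pair $a,b$ is misordered only if $D^s_{ab}$ lies between $0$ and $-\xi$. By Lemma 1 and Proposition 2, this has probability at most $\mathbb E|\xi|/w(s)\le2\sqrt M\tau/\lambda$. A union bound gives $P_e(s)\le M^{5/2}\tau/\lambda=34\,\mathcal E$. ∎

*Remark*: A better analysis of the algorithm of [1] could not give this bound. Suppose every entry of $q$ receives independent Gaussian noise of standard deviation $\sigma$, and let $u=n\sigma K/N\le1$. The noise in $D^s_{ab}$ has standard deviation $x=\sigma\sqrt K\rho(s)$. When $|D^s_{ab}|\le x$, it reverses the pair with probability at least $Q(1)$, where $Q$ is the standard normal tail. Lemmas 1 and 2(c), together with the union bound above, give
$$\tfrac38Q(1)\,u-32u^2\le P_e(s)\le u .$$
The factor $M!$ in (1) is therefore inherent in that algorithm.

*Remark*: Propositions 1 and 2 do not use the distribution of $q$. For $N$ independent uniform ballots and a normalized rule, the Berry–Esseen theorem gives $\Pr[|D^s_{ab}|\le x]\le C(x+1)/(\rho(s)\sqrt N)$. The same proof then yields $P_e(s)\le CM^{5/2}\tau/\sqrt N$, so polynomially many voters suffice in that model.

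### C. A Lower Bound on the General Error Rate

In this subsection $\mathcal M$ is an arbitrary $(\epsilon,\delta)$-private release, and

$$\delta\le c_0\epsilon^2,\qquad N\ge C_0M^2M!/\epsilon, \tag{6}$$

where $c_0\le1$ is a sufficiently small and $C_0\ge1$ a sufficiently large absolute constant. We begin with a bound for a single rule. It will settle the case of bounded $M$.

**Lemma 3.** *Every normalized rule has $P_e(s)\ge c\,n/(\epsilon\,w(s))$.*

*Proof.* Write $w=w(s)$ and $h=\lceil1/\epsilon\rceil\le2/\epsilon$. Since $K\rho(s)^2\ge3$, we have $nh/w\le nhK/N\le1/C_0$.

Fix $a\ne b$. Let $\pi$ put $a$ first and $b$ last, and let $\pi'$ exchange them. The translation $q'=q+h(\mathbf e_{\pi'}-\mathbf e_\pi)$ decreases $D=D^s_{ab}$ by $2h$. Let $A=\{0<D<2h,\ q_\pi\ge h\}$. The Gram determinant of $d^s_{ab}$ and $\mathbf e_\pi$ is $K\rho(s)^2-1\ge\frac23K\rho(s)^2$. Lemmas 1 and 2(a) give

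$$\Pr[A]\ge\frac{3h}{8w}-40\,\frac hw\cdot\frac{Kh}N\ge\frac h{4w}.$$

Let $p(q)$ be the probability of error on input $q$. For $q\in A$, the correct orders of $a$ and $b$ at $q$ and $q'$ are opposite. By (5), $1-p(q)\le e^4p(q')+1/2$, and so $p(q)+p(q')\ge e^{-4}/2$. The translation maps $A$ onto a disjoint subset of the simplex with the same measure. Therefore
$$\Pr[\text{error},\ |D|\le2h]\ge e^{-4}h/(8w).$$
Lemma 2(c) now gives $P_e(s)\ge\frac{e^{-4}}8\cdot\frac{nh}w-128\big(\frac{nh}w\big)^2$, which proves the claim for large $C_0$. ∎

For large $M$, the argument has two steps. First, the points at which a reported order reverses along a segment of rules give estimates of cumulative position counts. Second, estimates that are too accurate reveal more about a repeated ballot than (5) permits.

From now on $M$ is large, and $o(1)$ denotes a quantity that tends to $0$ as $M\to\infty$, uniformly in everything else. Put $\ell=\ln M$ and $P=\sup_sP_e(s)$, and define

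$$\mathcal J=\Big\{j:\ \max\Big(\sqrt M,\frac L{16\ell}\Big)\le4^j\le\frac M4\Big\},\qquad B_j=\{4^j+1,\dots,2\cdot4^j\}.$$

The ratio of the two limits on $4^j$ is $\min(\sqrt M/4,\,4M\ell/L)\ge4$. Since also $R\le\ln(eM\ell)$, we obtain

$$|\mathcal J|\ge\max(1,cR),\qquad \ell/3\le j\le\ell\quad(j\in\mathcal J). \tag{7}$$

Let $Y=\mathcal M(q)$. Independently of $(q,Y)$ and of each other, draw

- a uniform ranking $\pi_0$;
- a uniform number $\omega\in[0,1]$;
- a permutation $\varphi$ of the positions, uniform among those that preserve each $B_j$, $j\in\mathcal J$, and fix all other positions.

For an integer $1\le h\le2M\ell/\epsilon$, put
$$q'=q+h(\mathbf e_{\varphi\circ\pi_0}-\mathbf e_{\pi_0}).$$

**Lemma 4.** *There are real functions $Z_i(k;q,Y)$, for $j\in\mathcal J$ and $i,k\in B_j$, which depend also on $\pi_0$ and $\omega$ but not on $\varphi$, such that the following hold.*

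*(a) With probability $1-o(1)$, we have $q'\ge0$ and, for all $i$ and $k$,*
$$Z_i(k;q',Y)=Z_i(k;q,Y)+h\big(\mathbf 1_{\{\varphi(i)\le k\}}-\mathbf 1_{\{i\le k\}}\big).$$

*(b) For each $i\in B_j$, with probability at least $\beta=2^{-16}$,*
$$4^{-j}\sum_{k\in B_j}|Z_i(k;q,Y)|\le C\,2^j\Big(\frac{\lambda P}{M^{5/2}}+\frac{o(1)}\epsilon\Big).$$

*Proof.* Let $\gamma=2^{-10}$, $\eta=2^{-21}$ and $\mu=M^8/(\epsilon\lambda)$. By (6), $\epsilon\lambda\ge\sqrt{M!}$, so $\mu=o(1)$.

Fix $j,i,k$. Write $m=4^j$, $w_j=\lambda\sqrt{m/M}$, $a=\pi_0^{-1}(i)$ and $b=\pi_0^{-1}(M)$, and abbreviate $D^s=D^s_{ab}$. Since $2m\le M/2$, every $s$ supported on $\{1,\dots,2m\}$ satisfies

$$\|\bar s\|^2\ge\tfrac12\|s\|^2,\qquad \frac{\|s\|^2}{m}\,w_j^2\le w(s)^2\le\frac{3\|s\|^2}{m}\,w_j^2 . \tag{8}$$

Let $u_k$ be the indicator vector of $\{1,\dots,k\}$. Set
$$s^0=u_m+u_{2m},\qquad s^1=u_{2m}-u_m,\qquad s(t)=s^0+\eta u_k+t\,s^1 .$$
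For $|t|\le1$, the successive values of $s(t)$ are $2+\eta$, $1+\eta+t$, $1+t$ and $0$, so $s(t)$ is a positional rule. Write $D^{s(t)}(q)=U+tW$. The correct order of $a$ and $b$ reverses at $t^*=-U/W$.

Let $H$ be the cell of the grid $\mu(\mathbb Z+\omega)$ that contains $t^*$. Let $y(t)=1$ if $\hat g_{s(t)}(Y)$ puts $a$ above $b$, and $y(t)=-1$ otherwise. Define

$$\hat t=\inf H+\operatorname{Leb}\{t\in H\cap[-1,1]:\ y(t)W<0\},\qquad Z_i(k;q,Y)=\frac{U+\hat tW}{\eta}=\frac{W(\hat t-t^*)}\eta .$$

On the null event $W=0$, set $Z_i=0$.

(a) The vectors $s^0$ and $s^1$ are invariant under $\varphi$, and $\varphi(M)=M$. Passing from $q$ to $q'$ therefore leaves $W$ unchanged and adds $\eta h(\mathbf 1_{\{\varphi(i)\le k\}}-\mathbf 1_{\{i\le k\}})$ to $U$. If $H$ does not change, then neither does $\hat t$, and the identity follows.

By Lemma 1 and (8), $\Pr[|W|<w_j/M^3]\le2/M^3$. Outside this event, $t^*$ moves by at most $hM^{7/2}/\lambda$. It then crosses the randomly shifted grid with probability at most $hM^{7/2}/(\lambda\mu)\le2\ell M^{-7/2}$. There are at most $M^2$ pairs $(i,k)$, so the total probability is $o(1)$. Finally, $\Pr[q_{\pi_0}<h]\le Kh/N\le2\ell/M$.

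(b) Let $G$ be the event that
$$|D^{s^0}|\le\gamma w_j,\qquad |W|\ge4\gamma w_j,\qquad \max_{m\le k\le2m}|D^{u_k}|\le\gamma w_j/\eta .$$
It does not depend on $k$. We bound its probability conditionally on $\pi_0$.

By (8), $w_j\le w(s^0)\le4w_j$. Lemma 1 shows that the first condition has probability at least $3\gamma/32$.

The Gram determinant of $s^0,s^1$ is $4m^2$. Applying (8) on their span shows that the Gram determinant of $\bar s^0,\bar s^1$ is at least $m^2$. By (4) and Lemma 2(a), the probability that the first condition holds and the second fails is at most
$$2\cdot\frac M{2Km}\cdot\frac{8K^2}{N^2}\cdot4\gamma^2w_j^2=32\gamma^2=\frac\gamma{32}.$$

The variables $X_{a,p}-X_{b,p}$, $1\le p\le M$, are exchangeable, because permuting positions permutes the coordinates of $q$. Their running means $D^{u_k}/k$ thus form a backward martingale. Doob's inequality gives
$$\mathbb E\max_{m\le k\le2m}(D^{u_k})^2\le16\,\mathbb E(D^{u_m})^2\le48w_j^2 .$$
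The third condition therefore fails with probability at most $48\eta^2/\gamma^2\le\gamma/32$. Altogether, $\Pr[G]\ge\gamma/32=2\beta$.

On $G$ we have $|t^*|\le1/2$, so $H\subset[-1,1]$, and we have $|W|\le2^{12}w_j$. The distance $|\hat t-t^*|$ is at most the measure of the set of $t\in H$ at which $y(t)$ is wrong. Also $|D^{s(t)}|\le\mu|W|$ on $H$. Hence

$$\mathbf 1_G\,|Z_i(k;q,Y)|\le Cw_j\int_{-1}^1\mathbf 1\big\{\hat g_{s(t)}(Y)\ne g_{s(t)}(q),\ |D^{s(t)}|\le2^{12}\mu w_j\big\}\,dt .$$

The pair $\{a,b\}$ is uniform and independent of $(q,Y)$, and $w(s(t))\ge w_j$ by (8). Lemma 2(c) gives

$$\mathbb E\,\mathbf 1_G|Z_i(k;q,Y)|\le Cw_j\Big(\frac Pn+n\mu^2\Big)\le C\,2^j\Big(\frac{\lambda P}{M^{5/2}}+\frac{M^{18}}{\epsilon\sqrt{M!}}\Big).$$

Average over $k$. By Markov's inequality, the probability that $G$ holds and the average exceeds $1/\beta$ times this bound is at most $\beta$. Since $\Pr[G]\ge2\beta$, the claim follows. ∎

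We next construct a test for the shift in Lemma 4(a). Let $\mathcal I_j$ consist of the intervals of lengths $4^j,4^{j-1},\dots,4$ obtained by repeatedly quartering $B_j$. Each position of $B_j$ lies in $j$ of them. For $z:B_j\to\mathbb R$, let $\langle z\rangle_I$ be the mean of $z$ on the right half of $I$ minus its mean on the left half. Let $\chi_I$ equal $1$ on the two middle quarters of $I$, $-1$ on the two outer quarters, and $0$ outside $I$.

**Lemma 5.** *Let $x>0$. If $4^{-j}\sum_{k\in B_j}|z(k)|\le x\sqrt j/17$, then*
$$\sum_{I\in\mathcal I_j:\ |\langle z\rangle_I|\le x}|I|\ \ge\ \frac{j\,4^j}{4}.$$

*Proof.* Give $B_j$ the uniform measure, and consider the martingale of averages of $z$ under repeated halving. Its increment on an interval $I$ is $\pm\langle z\rangle_I/2$. Let $S$ be the square root of the sum of the squared increments. Burkholder's inequality [16, Theorem 3.1] states that $\Pr[S>y]\le3\,\mathbb E|z|/y$.

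If a position lies in more than $j/2$ intervals of $\mathcal I_j$ with $|\langle z\rangle_I|>x$, then $S>x\sqrt{j/8}$ there. The fraction of such positions is at most $3\sqrt8/17<1/2$. Every other position is counted at least $j/2$ times in the sum. ∎

**Lemma 6.** *Fix $\theta_j>0$ and coefficients $c_{i,I}\in[-2,2]$. Put $V=\sum_{j\in\mathcal J}j4^j\theta_j^2$ and*
$$\Phi=\sum_{j\in\mathcal J}\theta_j\sum_{i\in B_j}\sum_{I\in\mathcal I_j}c_{i,I}\,\chi_I(\varphi(i)). \tag{9}$$
*For $y>0$, both $\Pr[\Phi\ge y]$ and $\Pr[\Phi\le-y]$ are at most $\exp(-y^2/(16V))$.*

*Proof.* Let $F_i=\sum_Ic_{i,I}\chi_I$. At a uniform point of $B_j$, this is a sum of $j$ martingale differences bounded by $2$, with respect to repeated quartering. Hoeffding's lemma gives $\mathbb E\,e^{2x\theta_jF_i}\le e^{8jx^2\theta_j^2}$ for every real $x$.

The permanent inequality of Carlen, Lieb and Loss [17] states that, for a uniform permutation $\varphi$ of $m$ points and nonnegative functions $f_i$,
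$$\mathbb E\prod_if_i(\varphi(i))\le\prod_i\Big(\frac1m\sum_kf_i(k)^2\Big)^{1/2}.$$
Apply it on each $B_j$ with $f_i=e^{x\theta_jF_i}$. The restrictions of $\varphi$ to different $B_j$ are independent, so $\mathbb E\,e^{x\Phi}\le e^{4x^2V}$. Markov's inequality with $x=\pm y/(8V)$ finishes the proof. ∎

**Theorem 3.** *There are absolute constants $c_0,C_0,c_1>0$ such that, under (6), every $(\epsilon,\delta)$-differentially private release satisfies*
$$\sup_sP_e(s)\ge c_1\,\frac{M^{5/2}\ln M\,\sqrt{LR\,M!}}{\epsilon N},$$
*where the supremum is over positional rules.*

*Proof.* For $M$ below any fixed constant, $\mathcal E\le C/(\epsilon N)$, and Lemma 3 gives the result. Assume that $M$ is large, and suppose that $P\le c_1\mathcal E$. Choose

$$\kappa=2^{-24}\beta^2,\qquad h=\Big\lceil\frac{\kappa L}\epsilon\Big\rceil,\qquad\theta_j=2^{-j}\sqrt{\frac L{16\,|\mathcal J|\,\ell}} .$$

Then $h\le2M\ell/\epsilon$, and $\theta_j\le1$ by the definition of $\mathcal J$. From (7),
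$$V\ge\frac L{48},\qquad \frac{h\sqrt j}{17\,\theta_j}\ge c\,2^j\,\frac{\ell\sqrt{LR}}\epsilon .$$
Our supposition says that $\lambda P/M^{5/2}\le c_1\ell\sqrt{LR}/\epsilon$. For small $c_1$ and large $M$, Lemma 4(b) thus shows that each function $Z_i(\cdot\,;q,Y)$ satisfies the hypothesis of Lemma 5, with $x=h/\theta_j$, with probability at least $\beta$.

*The test.* Let $\Lambda_I(p)=\langle\mathbf 1_{\{p\le\,\cdot\,\}}\rangle_I$. If $|I|=4u$ and $p=\min I+r$ with $0\le r<4u$, then $\Lambda_I(p)=\min(r,4u-r)/(2u)$. Consequently, for $p\in I$,

$$0\le\Lambda_I(p)\le1,\qquad\big(\Lambda_I(p)-\tfrac12\big)\chi_I(p)=\big|\Lambda_I(p)-\tfrac12\big|,\qquad\frac1{|I|}\sum_{p\in I}\big|\Lambda_I(p)-\tfrac12\big|=\frac14 . \tag{10}$$

Let $\psi$ be truncation to $[-2,2]$. Put $z_{i,I}(q,Y)=\frac{\theta_j}h\langle Z_i(\cdot\,;q,Y)\rangle_I$. Define $\Phi(q,Y)$ by (9), with coefficients
$$c_{i,I}=\psi\big(z_{i,I}(q,Y)+\theta_j\Lambda_I(i)\big).$$
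Set $y=\beta V/64$, and note that $\exp(-y^2/(16V))\le e^{-4\kappa L}$. We bound
$$p^*=\Pr\big[q'\ge0,\ \Phi(q',\mathcal M(q))\ge y\big]$$
from both sides.

*Accuracy makes $p^*$ large.* Write $z_{i,I}=z_{i,I}(q,Y)$. Let $\Phi_1$ and $\Phi_0$ be the sums (9) with coefficients
$$\psi\big(z_{i,I}+\theta_j\Lambda_I(\varphi(i))\big)\quad\text{and}\quad\psi\big(z_{i,I}+\theta_j/2\big),$$
respectively. On the event of Lemma 4(a), $\Phi(q',Y)=\Phi_1$.

The $(i,I)$ term of $\Phi_1-\Phi_0$ vanishes unless $\varphi(i)\in I$. In that case it lies in $[0,\theta_j^2/2]$, by (10) and because $\psi$ is nondecreasing and $1$-Lipschitz. If also $|z_{i,I}|\le1$, no truncation occurs and the term equals $\theta_j^2|\Lambda_I(\varphi(i))-\frac12|$.

The position $\varphi(i)$ is uniform on $B_j$ and independent of the $z_{i,I}$. Hence (10) and Lemma 5 give
$$0\le\Phi_1-\Phi_0\le\frac V2,\qquad\mathbb E[\Phi_1-\Phi_0]\ge\sum_{j\in\mathcal J}\theta_j^2\,4^j\cdot\beta\cdot\frac j4\cdot\frac14=\frac{\beta V}{16}.$$
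It follows that $\Pr[\Phi_1-\Phi_0\ge2y]\ge\beta/16$. The coefficients of $\Phi_0$ are independent of $\varphi$, so Lemma 6 gives $\Pr[\Phi_0\le-y]\le e^{-4\kappa L}$. Therefore

$$p^*\ge\beta/16-e^{-4\kappa L}-o(1). \tag{11}$$

*Privacy makes $p^*$ small.* Condition on $q,\pi_0,\omega,\varphi$ and apply (5) with $k=2h$. This gives
$$p^*\le e^{2h\epsilon}\Big(\Pr\big[q'\ge0,\ \Phi(q',\mathcal M(q'))\ge y\big]+\frac\delta\epsilon\Big).$$
For fixed $\pi_0,\omega,\varphi$, the map $q\mapsto q'$ is a translation within the hyperplane of the simplex. Since $q$ is uniform, the probability on the right is at most $\Pr[\Phi(q,\mathcal M(q))\ge y]$. In this last expression the coefficients are independent of $\varphi$, so Lemma 6 bounds it by $e^{-4\kappa L}$.

By (6), $\delta/\epsilon\le\sqrt\delta\le\sqrt2\,e^{-L/2}$. Also $2h\epsilon\le2\kappa L+2$. Thus

$$p^*\le3e^{2-2\kappa L}. \tag{12}$$

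Taking $c_0$ small and $M$ large makes $L$ exceed any prescribed absolute constant. Then (11) and (12) contradict each other. ∎

### D. Asymptotic Error Rate

Theorems 2 and 3 show that, under (6),
$$\inf_{\mathcal M}\ \sup_s\ P_e(s)=\Theta(\mathcal E)$$
uniformly in $M$, $N$, $\epsilon$ and $\delta$. Three cases are listed below.

| Privacy level | Optimal error rate, in units of $\sqrt{M!}/(\epsilon N)$ |
|---|---|
| $\ln(2/\delta)\le M^{0.99}$ | $M^{5/2}(\ln M)^{3/2}\sqrt{\ln(2/\delta)}$ |
| $\ln(2/\delta)=M$ | $M^{3}\ln M\,\sqrt{\ln\ln M}$ |
| $\delta\le M^{-M}$, including $\delta=0$ | $M^{3}(\ln M)^{3/2}$ |

The simulations in [1] take $\delta=0.1/N$. Under (6), this choice makes $L$ of order $M\ln M$, so it gains only a constant factor over pure privacy.

## IV. Rule-Specific Error Bounds

Suppose now that a normalized rule $s$ is given and only one ranking is to be published. We use the exponential mechanism [18], which is applied to winner selection in [6]. Let
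$$F(q,\pi)=\max\Big\{0,\ \max_{\pi(a)<\pi(b)}D^s_{ba}(q)\Big\}$$
be the largest score gap that $\pi$ reverses.

**Algorithm 2.** Output $\pi$ with probability proportional to $e^{-\epsilon F(q,\pi)/2}$.

Since $|F(q,\pi)-F(q',\pi)|\le\|q-q'\|_1$, this algorithm is $(\epsilon,0)$-private.

**Theorem 4.** *For every $N$ and every normalized rule, Algorithm 2 satisfies*
$$P_e(s)\le\frac{8M(M-1)\sqrt{M!}}{\epsilon N\rho(s)} .$$
*Under (6), this is optimal up to an absolute constant among all $(\epsilon,\delta)$-differentially private algorithms.*

*Proof.* The bound equals $\alpha=16n/(\epsilon w(s))$, so optimality is Lemma 3. For the upper bound we may assume $\alpha<1$.

Let $\nu(x)$ be the number of rankings with $F(q,\pi)\le x$. Let $\mathcal G_x$ be the graph that joins $a$ and $b$ when $|D^s_{ab}|\le x$, and let $n_b$ be the number of neighbors of $b$ with a higher score.

A ranking is determined by its inversion table, which records for each $b$ how many candidates with a higher score are placed below $b$. If $F(q,\pi)\le x$, all such candidates are neighbors of $b$. Hence $\nu(x)\le\prod_b(1+n_b)$.

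Choosing for each $b$ at most one edge to a neighbor with a higher score produces $\prod_b(1+n_b)$ distinct forests in $\mathcal G_x$. Thus $\nu(x)$ is at most the number of forests in $\mathcal G_x$. Lemma 2(b) gives
$$\mathbb E\,\nu(x)\le\big(1+8x/w(s)\big)^n\le e^{\alpha\epsilon x/2}.$$

The normalizing constant $\Xi=\sum_\pi e^{-\epsilon F(q,\pi)/2}$ therefore satisfies
$$\mathbb E\,\Xi=\int_0^\infty\frac\epsilon2\,e^{-\epsilon x/2}\,\mathbb E\,\nu(x)\,dx\le\frac1{1-\alpha}.$$
The correct ranking has $F=0$, so it is chosen with probability $\mathbb E[1/\Xi]\ge1/\mathbb E\,\Xi\ge1-\alpha$. ∎

As an example, Borda count has $\rho(s)^2=M(M+1)/(6(M-1)^2)$. Its optimal error rate has order $M^2\sqrt{M!}/(\epsilon N)$, and the upper bound holds with constant $20$.

Plurality has $\rho(s)^2=2/M$, so its optimal order is $M^{5/2}\sqrt{M!}/(\epsilon N)$. This is the largest order among all positional rules. Comparing it with (2), postponing the choice of rule multiplies the worst-case error rate by $\Theta(\ln M\,\sqrt{LR})$.

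## V. Conclusions

We have determined the order of the best error rate that one private release can guarantee for all positional rules under uniformly distributed profiles, across the range from approximate to pure privacy. We have also determined it for each rule separately.

The upper bounds hold for every $N$, while the lower bounds are proved under (6). The constants have not been optimized. Those in Theorem 3 are far from practical, and for very few candidates the algorithm of [1] may be numerically preferable. Sharp constants, efficient sampling for Algorithm 2, and rules that are not positional are left open.
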